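# Affine Greatest Lower Bounds: Faster Algorithms and Nearly Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine greatest lower bound of a Boolean relation $R$ is a system of linear equations modulo 2 whose models form a maximal affine subset of $R$. Let $\ell=\log_2|R|$, and ignore polynomial factors. Zanuttini showed that such a bound with the largest number $M$ of models can be found in time $2^{\ell^2}$. We lower this to $(|R|/M)^{\log_2 M}\le 2^{\ell^2/4}$, deterministically. Our main result is that, under the randomized Satisfiability Hypothesis, even very weak approximations are almost as hard. Fix $\varepsilon,\alpha\in(0,1)$ and $\eta>0$. Under this hypothesis, no algorithm running in time $2^{\ell^{2-\eta}}$ finds an affine subset of size within a factor $|R|^{1-\varepsilon}$ of $M$. When $M\ge|R|^{1-\varepsilon}$, an affine subset of size at least $2^{\ell^\alpha}$ can be found in time $2^{\ell^{1+\alpha}}$ but, under the same hypothesis, not in time $2^{\ell^{1+\alpha-\eta}}$. Finally, under the $k\times k$ Clique Hypothesis, the exact problem cannot be solved in time $2^{o(\ell^2)}$.

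## 1 INTRODUCTION

Conjunctions of linear equations modulo 2, or *affine formulas*, form one of Schaefer's tractable classes [13]. Zanuttini [17] proposed to use them for knowledge compilation in the sense of Selman and Kautz [14]. A knowledge base, given as a set $R$ of vectors, is enclosed between an affine least upper bound and an affine *greatest lower bound* (GLB), and queries are first put to these two formulas. A GLB is more useful when it has many models, so one looks for a GLB with the maximum number $M$ of them. Among the acquisition problems studied in [17], this is the only one left without a polynomial algorithm. Proposition 7 of that paper solves it in time $2^{\ell^2}$ up to polynomial factors, where $\ell=\log_2|R|$.

The corresponding problem for Horn formulas is NP-hard [8]. In the affine case the quasi-polynomial algorithm makes NP-hardness unlikely, and it leaves open whether a maximum GLB, or at least a good one, can be found in polynomial time. The closest later work that we know of comes from cryptography. Braeken, Wolf and Preneel [4] search for affine spaces on which a Boolean function is constant, and Bonnetain, Perrin and Tian [3] list the vector spaces included in a given set. We know of no stated worst-case bound in terms of $|R|$ that improves on [17], and of no hardness result.

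We determine here the complexity of the problem, up to small losses and under hypotheses on the hardness of standard problems. After some tools (Section 2), we give (Section 3) a deterministic algorithm whose running time is $(|R|/M)^{\log_2M}$ up to polynomial factors. This is at most $2^{\ell^2/4}$, the fourth root of the bound of [17], and it is polynomial when a GLB covers a constant fraction of $R$. The algorithm can also be stopped early to obtain a smaller GLB. We next show (Section 4) that the exponent cannot be made $o(\ell^2)$ under the $k\times k$ Clique Hypothesis. Our main result comes last (Section 5). It is a randomized reduction from 3SAT, which produces $n$-place relations that either include an affine space of dimension $(1-\varepsilon)n$ or include none of dimension $n^\alpha$. Under the randomized Satisfiability Hypothesis, it rules out approximation within $|R|^{1-\varepsilon}$ in time $2^{\ell^{2-\eta}}$, and it shows that the trade-off between time and quality of Section 3 is nearly optimal. For comparison, a single vector of $R$ is already within a factor $|R|$ of the optimum.

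We do not use the Exponential Time Hypothesis, which has been refuted [5, 11]. The two hypotheses above are unaffected by that refutation (see [10]).

Several of our ingredients are borrowed. Pairing $x$ with $x\oplus v$ in order to recurse on a smaller set is the basic step of [3]. The constant $1/4$ is in itself elementary: a set of $2^\ell$ vectors includes $O(2^{j(\ell-j)})$ vector spaces of dimension $j$, so an enumeration without repetitions also attains it. What Section 3 adds is a deterministic pruning rule, which gives the dependence on $M$ and the trade-off. Reductions of subexponential size are a known route to quasi-polynomial hardness [12, 1]. Ours starts from the PCP theorem of [2] and ends with the usual decoding of short lists of labels. The property of random matrices that it needs is in the spirit of rank extractors [6] and subspace designs [7].

## 2 PRELIMINARIES AND TECHNICAL TOOLS

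Logarithms are in base 2, and linear algebra is over the two-element field unless stated otherwise. We write $m[i]$ for the $i$th component of a vector $m$, $\oplus$ for addition and $a\cdot b$ for the inner product. An *$n$-place relation* is a set $R\subseteq\{0,1\}^n$. Input relations are nonempty and given as lists of vectors. We always write $\ell=\log|R|$, and $O^*$ hides factors polynomial in $n|R|$.

An *affine relation of dimension $k$* is a set $m\oplus W$, where $W$ is a vector space of dimension $k$. These are exactly the sets of models of satisfiable affine formulas, and a formula can be computed from $m$ and a basis of $W$ in polynomial time [17, Proposition 3]. We therefore identify the two. An *affine lower bound* of $R$ is an affine relation included in $R$, and it is a GLB if it is maximal for inclusion. Let $d(R)$ be the largest dimension of an affine lower bound of $R$, and let $M(R)=2^{d(R)}$. An algorithm *achieves ratio $\gamma$* if it returns an affine lower bound with at least $M(R)/\gamma$ models.

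An affine lower bound $A$ extends to a GLB in polynomial time. As long as some $m\in R\setminus A$ is such that the smallest affine relation including $A\cup\{m\}$ lies in $R$, we replace $A$ with that relation.

**Example 1** *Let $R=\{0000,0011,0101,0110,1000,1011\}$. Its first four vectors are the models of $(x_1=0)\wedge(x_2\oplus x_3\oplus x_4=0)$. As $|R|<8$, we have $d(R)=2$ and $M(R)=4$.*

We now state the two hypotheses. The *size* of a 3CNF formula is its number of variables plus its number of clauses. Randomized algorithms must succeed with probability at least $2/3$.

- The *randomized Satisfiability Hypothesis* (rSH) says that for no $\eta>0$ does a randomized algorithm decide the satisfiability of 3CNF formulas of size $s$ in time $2^{O(s^{1-\eta})}$. It is the randomized form of a hypothesis of Stearns and Hunt [15]; see [10, Sections 2 and 7].
- The *$k\times k$ Clique Hypothesis* of Szeider [16] concerns graphs on the vertex set $\{1,\dots,q\}^2$. It says that no algorithm decides in time $2^{o(q\log q)}$ whether such a graph has a clique with one vertex in each row.

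A *constraint network* over $\{0,1\}^g$ consists of variables $z_i$ ranging over $\{0,1\}^g$ and a nonempty list of constraints $(z_i,z_{i'})\in C$. Here $i\ne i'$, and each constraint has its own nonempty set $C$ of pairs. The *value* of the network is the largest fraction of constraints satisfied by one assignment. We use the following result, in which we have encoded the labels as binary strings.

**Theorem (Bafna, Minzer and Vyas [2, Theorem 1.2])** *For every $\delta>0$ there are constants $g,c_0$ and a polynomial-time algorithm that maps a 3CNF formula of size $s\ge2$ to a constraint network over $\{0,1\}^g$ with $O(s(\log s)^{c_0})$ constraints. The network has value $1$ if the formula is satisfiable, and value at most $\delta$ otherwise.*

Three facts of linear algebra remain to be stated. They are proved in the appendix. The first is our pruning rule.

**Proposition 1** *Given a relation $S$ containing $0$ and an integer $j\ge1$, one can compute in polynomial time a set $H\subseteq S\setminus\{0\}$ with $|H|\le|S|/2^{j-1}$ that meets every vector space of dimension $j$ included in $S$.*

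The other two concern $\kappa\times n$ matrices $P_1,\dots,P_U$, an integer $r\ge1$ and a vector space $W\subseteq\{0,1\}^n$. For $\lambda\in\{0,1\}^\kappa$, let $f_{u,\lambda}$ be the linear form $w\mapsto\lambda\cdot P_uw$, *restricted to $W$*. Call $\lambda$ *redundant at $u$* if $f_{u,\lambda}$ is a sum of at most $r$ forms $f_{u',\lambda'}$ with $u'<u$. The empty sum is allowed. Let $\Lambda_u(W)$ be the vector space generated by the vectors that are redundant at $u$.

**Proposition 2** *Let $1\le U\le n$, and let $k\ge2(r+1)(\kappa+\log n)$ be an integer. Choose $P_1,\dots,P_U$ uniformly and independently. With probability at least $1-2^{-n}$, every vector space $W\subseteq\{0,1\}^n$ of dimension $k$ satisfies $\sum_{u=1}^U\dim\Lambda_u(W)<3n$.*

**Proposition 3** *Let $I\subseteq\{1,\dots,U\}$ with $|I|\le r$. For each $u\in I$, let $F_u\subseteq\{0,1\}^\kappa$ be an affine relation not containing $0$, whose linear span meets $\Lambda_u(W)$ only in $0$. Then every set $m_0\oplus W$ contains a vector $m$ such that $\lambda\cdot P_um=1$ for all $u\in I$ and all $\lambda\in F_u$.*

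## 3 COMPUTING GLBS

We describe a procedure $\mathrm{Search}(S,j,k)$, where $0\in S$ and $0\le k\le j$. It either fails or returns a basis of a vector space of dimension $k$ included in $S$. It is not allowed to fail if $S$ includes a vector space of dimension $j$.

If $k=0$, the procedure returns the empty basis. Otherwise it computes the set $H$ of Proposition 1. For each $v\in H$ it picks a position $i$ with $v[i]=1$, forms
$$S^v=\{x\in S:\ x[i]=0\text{ and }x\oplus v\in S\},$$
and calls $\mathrm{Search}(S^v,j-1,k-1)$. As soon as one call returns a basis $B$, it returns $B\cup\{v\}$. If none does, it fails.

**Example 2 (continued)** *With $S=R$, $v=0011$ and $i=4$ we get $S^v=\{0000,0110,1000\}$. The basis $\{0110\}$, found in $S^v$, is completed by $v$ into a basis of the GLB of Example 1.*

To search for affine relations, we run the procedure on $S=m\oplus R$ for every $m\in R$. All these translations are tried because a given vector need not belong to a maximum GLB.

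**Proposition 4 (search)** *Given $R$ and integers $0\le k\le j\le\ell$, this algorithm runs in time $O^*(2^{k(\ell-j)})$ and polynomial space. It either fails or finds an affine lower bound of dimension $k$, and it does not fail if $d(R)\ge j$.*

*Proof.* We have $0\in S^v$ because $v\in S$. If a basis $B$ generates a space included in $S^v$, then $v$ is independent of $B$, since $v[i]=1$. Moreover, $B\cup\{v\}$ generates a space included in $S$. By induction, every returned basis is correct.

Suppose that $k\ge1$ and that $S$ includes a vector space $V$ of dimension $j$. Some $v\in H$ lies in $V$. Then $\{x\in V:x[i]=0\}$ has dimension $j-1$ and is included in $S^v$. By induction, the procedure does not fail. If $d(R)\ge j$, this applies to $m\oplus R$ for any $m$ in a maximum GLB.

The sets $S^v$ and $v\oplus S^v$ are disjoint subsets of $S$, so $|S^v|\le|S|/2$. A call at depth $t<k$ therefore makes at most
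$$\frac{|R|/2^t}{2^{j-t-1}}=2^{\ell-j+1}$$
recursive calls. Hence there are $O(2^k2^{k(\ell-j)})$ calls for each $m$. Each takes polynomial time, and $2^k\le|R|$. □

With $k=j$ the algorithm decides whether $d(R)\ge j$. It is slowest near $j=\ell/2$, so we approach $d(R)$ from both sides at once.

**Proposition 5 (maximum GLB)** *An affine GLB of $R$ with the maximum number $M$ of models can be computed deterministically, in polynomial space and in time*
$$O^*\big((|R|/M)^{\log M}\big)\subseteq O^*\big(2^{\ell^2/4}\big).$$

*Proof.* Write $d=d(R)$ and $f(j)=j(\ell-j)$. Then $2^{f(d)}=(|R|/M)^{\log M}$ and $f(d)\le\ell^2/4$. Interleave two computations step by step, and stop when one ends. The first tests $j=\lfloor\ell\rfloor,\lfloor\ell\rfloor-1,\dots$ until a test succeeds. The second tests $j=0,1,\dots$ until a test fails or $j$ exceeds $\ell$. In each of them, the last successful test gives a maximum GLB.

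If $d\ge\ell/2$, the first computation only tests values with $f(j)\le f(d)$. If $d<\ell/2$, the second only tests values $j\le d+1$, and for these $f(j)\le f(d)+\ell$. Proposition 4 gives the bound in both cases. □

Taking $k<j$ exchanges models for time.

**Proposition 6 (trade-off)** *Let $k\ge0$ be a given integer.*

*(i) If $k\le d(R)$, a GLB with at least $2^k$ models can be computed in time $O^*((|R|/M(R))^k)$.*

*(ii) If $k\le\ell$, the ratio $|R|/2^k$ can be achieved in time $O^*(2^{k^2})$. In particular, the ratio $|R|/2^{\lfloor\sqrt\ell\rfloor}$ can be achieved in polynomial time.*

*Proof.* For (i), apply Proposition 4 with $j=\lfloor\ell\rfloor,\lfloor\ell\rfloor-1,\dots$ until it succeeds. This happens at the latest for $j=d(R)$. Extend the result to a GLB.

For (ii), apply it with parameters $j$ and $\min(j,k)$ for every integer $j$ with $\ell-k\le j\le\ell$. Return the largest relation found, or a single vector if there is none. If $d(R)\ge\ell-k$, we obtain at least $\min(M(R),2^k)$ models, which is enough since $M(R)\le|R|$ and $2^k\le|R|$. Otherwise $M(R)<|R|/2^k$, and one vector is enough. □

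## 4 HARDNESS OF EXACT COMPUTATION

We now ask whether the exponent in Proposition 5 must be quadratic in $\ell$. We will encode a clique as the columns of a matrix, and the matrix as the graph of a linear map. The difficulty is to exclude large affine relations that are not such graphs. We do it with one quadratic equation over the four-element field $\mathbb F_4$.

Let $G$ be a graph whose vertices are elements of the field $\mathbb F_{2^b}$, and let $t\ge2$. Put $\sigma(u)=(u,u^3)$, regarded as an element of $\mathbb F_4^b$ through an isomorphism of additive groups. It is classical [9] that for $u\ne v$ the sum $\sigma(u)+\sigma(v)$ is nonzero and determines $\{u,v\}$. Indeed, it gives $a=u+v\ne0$ and $u^3+v^3=a^3+auv$, hence also the product $uv$.

Let $p=t+b$, and let $e_1,\dots,e_p$ be the unit vectors of $\mathbb F_4^p$. For $y\in\mathbb F_4^p$, let $\bar y$ consist of the last $b$ components of $y$. Define $R_G$ as the set of pairs $(x,y)\in\mathbb F_4^p\times\mathbb F_4^p$ such that:

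1. $x\cdot y=0$;
2. if $x=0$, then $y=0$;
3. if $x=e_i$ with $i\le t$, then $\bar y=\sigma(u)$ for some vertex $u$;
4. if $x=e_i+e_j$ with $i<j\le t$, then $\bar y=\sigma(u)+\sigma(v)$ for some edge $\{u,v\}$.

Identifying $\mathbb F_4$ additively with $\{0,1\}^2$ makes $R_G$ a $4p$-place relation. It can be computed in time $2^{O(p)}$.

**Proposition 7 (exact computation)** *The graph $G$ has a clique of size $t$ if and only if $d(R_G)\ge2p$. Consequently, under the $k\times k$ Clique Hypothesis, a maximum GLB cannot be computed deterministically in time $O^*(2^{o(\ell^2)})$.*

*Proof.* Let $u_1,\dots,u_t$ be a clique, let $A$ be the matrix with columns $\sigma(u_1),\dots,\sigma(u_t)$, and let
$$D=\begin{pmatrix}0&A^{\mathsf T}\\A&0\end{pmatrix}.$$
In characteristic 2 we have $x\cdot Dx=0$ for all $x$. So the $4^p$ pairs $(x,Dx)$ satisfy conditions 1–4, and $d(R_G)\ge2p$.

Conversely, let $m+W\subseteq R_G$, where $W$ is an additive subgroup with at least $4^p$ elements. Let $Q(x,y)=x\cdot y$ and $B(w,w')=Q(w+w')+Q(w)+Q(w')$. The form $B$ is $\mathbb F_4$-bilinear and nondegenerate on $\mathbb F_4^{2p}$. For $w,w'\in W$, condition 1 gives
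$$B(w,w')=Q(m)+Q(m+w)+Q(m+w')+Q(m+w+w')=0.$$
Thus the $\mathbb F_4$-span of $W$ lies in its own orthogonal complement, and so has at most $4^p$ elements. It follows that $W$ is an $\mathbb F_4$-space of dimension $p$ and that $W=W^\perp$.

For $w\in W$ and all four scalars $a$, we now have $0=Q(m+aw)=aB(m,w)+a^2Q(w)$. This forces $B(m,w)=0$. Hence $m\in W^\perp=W$, and $W\subseteq R_G$.

By condition 2, the projection of $W$ on the $x$ part is injective, hence bijective. So $W=\{(x,Dx):x\in\mathbb F_4^p\}$ for some matrix $D$. Condition 3 gives vertices $u_1,\dots,u_t$ with $\overline{De_i}=\sigma(u_i)$. By condition 4 and the property of $\sigma$, any two of them form an edge.

For the consequence, take a graph on $\{1,\dots,q\}^2$ with $q$ large. Split its rows into $t=\lceil\sqrt{q\log q}\,\rceil$ nonempty groups of at most $\lceil q/t\rceil$ rows. Let the vertices of $G$ be the cliques that consist of one vertex from each row of some group. Join two of them if they come from different groups and their union is a clique. Then $G$ has a clique of size $t$ exactly when the instance is positive. As $G$ has at most $tq^{\lceil q/t\rceil}$ vertices, we can take $p=O(\sqrt{q\log q})$. The supposed algorithm, applied to $R_G$, would decide the instance in time $2^{o(q\log q)}$. □

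## 5 HARDNESS OF APPROXIMATION

The previous reduction only separates $M$ from $M/2$. In this section we obtain a gap almost as large as the relation itself.

### 5.1 Creating a gap

The idea is to let each vector $m\in\{0,1\}^n$ stand for a small affine formula $\psi(m)$ about the variables of a constraint network. We put $m$ in $R$ when $\psi(m)$ is consistent with each constraint taken alone. The coefficients of $\psi(m)$ depend linearly on $m$, so a solution of the network yields a large vector space in $R$. In the other direction, even a small affine relation will contain vectors whose formulas exclude all but a few values of a variable, and these remaining values will give a good assignment.

Fix a rational $\varepsilon\in(0,1)$ and set
$$\Delta=\lceil24/\varepsilon\rceil,\qquad\delta=2^{-2\Delta-5}.$$
Let $g,c_0$ be the constants that the theorem of Section 2 provides for $\delta$, and set
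$$h=g+\Delta+1,\qquad r=2^{h+1},\qquad\rho=8r.$$
All these numbers depend only on $\varepsilon$.

Let $\phi$ be a 3CNF formula of size $s\ge2$, and let $n\ge\rho/\varepsilon$. Put $T=\lfloor\varepsilon n/\rho\rfloor$ and $U=\rho T$, so that $\varepsilon n/2\le U\le\varepsilon n$. Compute the network associated with $\phi$. If it has fewer than $T$ constraints, repeat the whole list until it has between $T$ and $2T$, which does not change its value. Let $E\ge T$ be the resulting number of constraints. Split them into $T$ *groups*, each of size $\lfloor E/T\rfloor$ or $\lceil E/T\rceil$. Every group has at least $E/(2T)$ constraints.

Let $\kappa=2g\lceil E/T\rceil$. For an assignment $z$ and a group $\beta$, let $z^\beta\in\{0,1\}^\kappa$ list the values of the variables occurring in $\beta$, in a fixed order and padded with zeros.

Distribute the indices $1,\dots,U$ among the groups, giving $\rho$ indices to each, and let $\beta(u)$ be the group of $u$. Choose $\kappa\times n$ matrices $P_1,\dots,P_U$ uniformly and independently. For $m\in\{0,1\}^n$, consider the affine formula
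$$\psi(m)=\bigwedge_{u=1}^U\big(z^{\beta(u)}\cdot P_um=0\big),$$
whose unknowns are the bits of $z$. Finally, let
$$R=\{m\in\{0,1\}^n:\text{ each constraint is satisfied by some model of }\psi(m)\}.$$
The model may depend on the constraint. Note that $0\in R$.

**Proposition 8 (gap reduction)** *For every $\varepsilon\in(0,1)$ there are a constant $c\ge1$ and a randomized algorithm with the following behaviour. Given a 3CNF formula $\phi$ of size $s\ge2$ and an integer $n\ge c$, it computes in time $2^n(sn)^{O(1)}$ a nonempty $n$-place relation $R$ such that:*

*(i) if $\phi$ is satisfiable, then $d(R)\ge(1-\varepsilon)n$;*

*(ii) if $\phi$ is unsatisfiable, then with probability at least $1-2^{-n}$,*
$$d(R)\le c\left(\frac{s(\log s)^c}{n}+\log n\right).$$

*Proof.* We may decrease $\varepsilon$ to a rational number and use the construction above. To decide whether $m\in R$, we perform one Gaussian elimination for each constraint and each pair that it allows. This gives the running time.

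For (i), let $z$ satisfy all the constraints. The vectors $m$ such that $z$ is a model of $\psi(m)$ all belong to $R$. They are the solutions of $U\le\varepsilon n$ homogeneous linear equations in $m$, so $d(R)\ge(1-\varepsilon)n$.

For (ii), let
$$k=\lceil2(r+1)(\kappa+\log n)\rceil=O\big(s(\log s)^{c_0}/n+\log n\big).$$
Assume that the conclusion of Proposition 2 holds for this $k$, which is the case with probability at least $1-2^{-n}$. Suppose that $m_0\oplus W\subseteq R$ with $\dim W=k$, and write $\Lambda_u$ for $\Lambda_u(W)$. We show in four steps that the network has value greater than $\delta$. This proves that $d(R)<k$ when $\phi$ is unsatisfiable.

*Step 1: good groups.* Call an index $u$ *light* if $\dim\Lambda_u\le\Delta$. Fewer than $3n/\Delta\le\varepsilon n/8\le U/4$ indices are not light. Call a group *good* if at least half of its indices are light. Then at least $T/2$ groups are good, and together they contain at least $E/4$ constraints.

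Let $\beta$ be a good group. For a light index $u$, a uniformly random linear map $\{0,1\}^\kappa\to\{0,1\}^{\Delta+1}$ vanishes on some nonzero vector of $\Lambda_u$ with probability less than $2^\Delta/2^{\Delta+1}=1/2$. By averaging, some such map $H_\beta$ is injective on $\Lambda_u$ for at least half of the light indices $u$ of $\beta$. Fix $H_\beta$, and call these indices *usable*. The group $\beta$ has at least $\rho/4=2r$ usable indices.

*Step 2: short lists.* For each variable $z_i$ that occurs in a good group, fix one such group $\beta_i$. Define a linear map $G_i:\{0,1\}^\kappa\to\{0,1\}^h$ as follows. The first $g$ components of $G_i\lambda$ are the components of $\lambda$ at the positions that $z_i$ occupies in $z^{\beta_i}$. The remaining components are $H_{\beta_i}\lambda$. For every usable index $u$ of $\beta_i$, the map $G_i$ is injective on $\Lambda_u$, and $|G_i\Lambda_u|\le2^\Delta$.

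Call $v\in\{0,1\}^h$ *frequent for $i$* if $v\in G_i\Lambda_u$ for more than half of the usable indices $u$ of $\beta_i$, and *rare for $i$* otherwise. The vector $0$ is frequent. Counting the pairs $(u,v)$ with $v\in G_i\Lambda_u$ shows that at most $2^{\Delta+1}$ vectors are frequent. Let $L_i\subseteq\{0,1\}^g$ be the set of prefixes of length $g$ of the frequent vectors. Thus $1\le|L_i|\le2^{\Delta+1}$.

*Step 3: the lists are compatible.* Let $(z_i,z_{i'})\in C$ be a constraint of a good group. We claim that $C$ meets $L_i\times L_{i'}$.

Consider the pairs $(j,v)$ such that $j\in\{i,i'\}$, $v$ is rare for $j$, and $v$ lies in the image of $G_j$. There are at most $2\cdot2^h=r$ such pairs. For each of them, at least $r$ usable indices $u$ of $\beta_j$ satisfy $v\notin G_j\Lambda_u$. We can therefore choose one such index $u(j,v)$ for each pair, in such a way that the chosen indices are distinct.

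For $u=u(j,v)$, let $F_u=G_j^{-1}(v)$. This is an affine relation, and it does not contain $0$ because $v\ne0$. Its linear span is $\ker G_j\cup F_u$. Now $\ker G_j\cap\Lambda_u=\{0\}$ because $u$ is usable, and $F_u\cap\Lambda_u=\emptyset$ by the choice of $u$. Proposition 3 thus gives a vector $m\in m_0\oplus W$ such that, for all our pairs $(j,v)$ and all $\lambda\in\{0,1\}^\kappa$,
$$G_j\lambda=v\quad\Longrightarrow\quad\lambda\cdot P_{u(j,v)}m=1.\tag{1}$$

Since $m\in R$, some model $z$ of $\psi(m)$ satisfies $(z_i,z_{i'})\in C$. Let $j\in\{i,i'\}$ and $v=G_jz^{\beta_j}$. If $v$ were rare for $j$, then (1) with $\lambda=z^{\beta_j}$ would say that $z$ violates the equation of index $u(j,v)$ in $\psi(m)$. So $v$ is frequent for $j$, and its prefix $z_j$ lies in $L_j$. This proves the claim.

*Step 4: an assignment.* Give each variable that has a list a value chosen uniformly and independently from that list, and give the other variables arbitrary values. By Step 3, each constraint of a good group is satisfied with probability at least $2^{-2\Delta-2}$. By Step 1, the expected fraction of satisfied constraints is at least $2^{-2\Delta-4}>\delta$. □

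### 5.2 Consequences

Proposition 8 holds unconditionally. We now combine it with rSH, choosing $n$ according to the quality that is asked of the lower bound.

**Proposition 9 (optimal trade-off)** *Fix $0<\varepsilon<1$ and $0<\eta<\alpha<1$. Consider the problem of finding an affine lower bound with at least $2^{\ell^\alpha}$ models, given a sufficiently large relation $R$ with $M(R)\ge|R|^{1-\varepsilon}$. It can be solved deterministically in time $O^*(2^{\varepsilon\ell^{1+\alpha}})$. Under rSH, no randomized algorithm solves it in time $O^*(2^{\ell^{1+\alpha-\eta}})$.*

*Proof.* The first claim is Proposition 6(i) with $k=\lceil\ell^\alpha\rceil$, which is at most $(1-\varepsilon)\ell$ when $\ell$ is large.

For the second, suppose that such an algorithm exists. Choose a rational $\theta$ with
$$\frac1{1+\alpha}<\theta<\frac1{1+\alpha-\eta}.$$
Given a 3CNF formula $\phi$ of large size $s$, apply Proposition 8 with $n=\lceil s^\theta\rceil$. Run the algorithm on $R$, stopping it if it exceeds its time bound. Accept if it returns an affine relation included in $R$ of dimension at least $((1-\varepsilon)n)^\alpha$. This can be checked in time $2^{O(n)}$.

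If $\phi$ is satisfiable, then $M(R)\ge2^{(1-\varepsilon)n}\ge|R|^{1-\varepsilon}$ and $\ell\ge(1-\varepsilon)n$. So we accept with probability at least $2/3$. If $\phi$ is unsatisfiable, the bound in Proposition 8(ii) is $o(n^\alpha)$, because $1-\theta<\theta\alpha$. So we accept with probability at most $2^{-n}$.

As $\ell\le n$, the total time is $2^{O(s^{\theta(1+\alpha-\eta)})}$. Since $\theta(1+\alpha-\eta)<1$, this contradicts rSH. □

**Proposition 10 (inapproximability)** *Assume rSH, and fix $\varepsilon,\eta\in(0,1)$.*

*(i) No randomized algorithm achieves the ratio $|R|^{1-\varepsilon}$ in time $O^*(2^{\ell^{2-\eta}})$.*

*(ii) No randomized polynomial-time algorithm finds an affine lower bound of dimension at least $d(R)/\ell^{1-\varepsilon}$.*

*Proof.* On large relations with $M(R)\ge|R|^{1-\varepsilon/2}$, an algorithm as in (i) would find at least $|R|^{\varepsilon/2}\ge2^{\ell^{1-\eta/2}}$ models. This contradicts Proposition 9 with $(\varepsilon/2,\ \eta/2,\ 1-\eta/2)$ in place of $(\varepsilon,\eta,\alpha)$.

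On large relations with $M(R)\ge|R|^{1/2}$, an algorithm as in (ii) would reach dimension $\ell^\varepsilon/2\ge\ell^{\varepsilon/2}$. This contradicts Proposition 9 with the parameters $(1/2,\ \varepsilon/4,\ \varepsilon/2)$. □

## 6 CONCLUSION

A maximum affine GLB can be computed in time $O^*((|R|/M)^{\log M})$, which reduces the exponent $\ell^2$ of [17] to at most $\ell^2/4$. Under the $k\times k$ Clique Hypothesis, this exponent cannot be made $o(\ell^2)$. Under rSH, settling for the ratio $|R|^{1-\varepsilon}$ does not lower it to $\ell^{2-\eta}$. For knowledge compilation, the two affine bounds thus behave very differently. The least upper bound is computed in polynomial time [17]. Under rSH, no polynomial algorithm can guarantee a lower bound with even $2^{\ell^\alpha}$ models, for any fixed $\alpha\in(0,1)$, when one with $|R|^{0.99}$ models exists.

Two gaps remain. We do not know whether the constant $1/4$ is optimal. Nor do we know the best ratio achievable in polynomial time: Proposition 6 attains $|R|/2^{\lfloor\sqrt\ell\rfloor}$, while Proposition 10 excludes $|R|/2^{\varepsilon\ell}$ under rSH.

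## APPENDIX

This appendix proves the three tools of Section 2, with the notation introduced there.

*Proof of Proposition 1.* Let $X$ be a set of nonzero vectors. We first find a vector $a$ such that $a\cdot x=0$ for at most half of the $x\in X$. Let $X_i$ be the set of vectors of $X$ whose last nonzero component is the $i$th, and choose $a[1],\dots,a[n]$ in this order. For $x\in X_i$, the value of $a\cdot x$ depends only on $a[1],\dots,a[i]$, and it flips when $a[i]$ flips. So we can choose $a[i]$ to make it $1$ on at least half of $X_i$.

Start with $X=S\setminus\{0\}$. Compute such an $a$, replace $X$ with $\{x\in X:a\cdot x=0\}$, and do this $j-1$ times in all. The final set $H$ has at most $|S|/2^{j-1}$ elements. It consists of all the nonzero vectors of $S$ that satisfy $j-1$ homogeneous linear equations. Every vector space of dimension $j$ contains a nonzero solution of these equations, and so meets $H$ if it is included in $S$. □

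*Proof of Proposition 2.* Fix $W$ of dimension $k$, and suppose that $\sum_u\dim\Lambda_u(W)\ge3n$. Each $\Lambda_u(W)$ has a basis made of vectors redundant at $u$. Hence there is a list of $3n$ identities between forms on $W$, each of the shape
$$f_{u,\lambda}=f_{u_1,\lambda_1}\oplus\dots\oplus f_{u_t,\lambda_t}\qquad(0\le t\le r,\quad u_1,\dots,u_t<u),$$
such that the left-hand vectors $\lambda$ attached to the same index $u$ are linearly independent.

We count the possible lists. A left-hand side can be chosen in at most $U2^\kappa$ ways. Each of the $r$ places on the right is either empty or holds one of at most $(U-1)2^\kappa$ pairs, which again makes at most $U2^\kappa$ choices. So the number of lists is at most
$$(n2^\kappa)^{3n(r+1)}\le2^{3nk/2}.$$

Fix one list, and reveal $P_1,\dots,P_U$ in this order. When $P_u$ is about to be revealed, the right-hand sides of the identities with left-hand index $u$ are already determined. Their left-hand vectors $\lambda$ are linearly independent. Hence the row vectors $\lambda^{\mathsf T}P_u$ are uniform and independent, and so are their restrictions $f_{u,\lambda}$ among the $2^k$ linear forms on $W$. The whole list therefore holds with probability $2^{-3nk}$.

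There are at most $2^{nk}$ spaces $W$. The probability that the statement fails is thus at most
$$2^{nk}\cdot2^{3nk/2}\cdot2^{-3nk}=2^{-nk/2}\le2^{-n}.\qquad\square$$

*Proof of Proposition 3.* Write $F_u=\lambda_u\oplus N_u$, where $N_u$ is a vector space. Since $0\notin F_u$, we have $\lambda_u\notin N_u$. Adding $\lambda_u$ to a basis of $N_u$ thus gives a basis $B_u$ of the linear span of $F_u$.

We claim that the forms $f_{u,\lambda}$, for $u\in I$ and $\lambda\in B_u$, are linearly independent. A nontrivial dependence would read $\bigoplus_{u\in I}f_{u,\mu_u}=0$, with each $\mu_u$ in the span of $F_u$ and some $\mu_u\ne0$. Take the largest $u$ with $\mu_u\ne0$. Then $f_{u,\mu_u}$ is a sum of fewer than $r$ forms with smaller indices. So $\mu_u\in\Lambda_u(W)$, contrary to the hypothesis.

Linearly independent forms take any prescribed values simultaneously. We can therefore choose $w\in W$ such that $m=m_0\oplus w$ satisfies, for each $u\in I$, both $\lambda_u\cdot P_um=1$ and $\lambda\cdot P_um=0$ for the other $\lambda\in B_u$. By linearity, $\lambda\cdot P_um=1$ for all $\lambda\in F_u$. □
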